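# Admissible and Nearly Optimal Block Cycles for the ABCD Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated block coordinate descent (ABCD) method of Sun, Toh and Yang alternates a symmetric Gauss-Seidel (sGS) cycle of block minimizations with Nesterov's extrapolation. We ask which other cycles could be used, and whether the sGS cycle is the best of them. It is the shortest, but it is far from the best. With $q$ blocks, its worst-case error after $n$ block minimizations is of order $q^4/n^2$. We construct a recursively symmetrized cycle with error $O(q^3\log^2q/n^2)$, and show that no prescribed order does better than $q^3/n^2$. Without extrapolation, the same cycle improves the worst-case complexity of the cyclic and symmetric orders by a factor of order $q/\log q$. We also determine all usable cycles. They are those that coincide with their reversal up to rotation and visit each nonsmooth block once per least period. With any other cycle the method diverges exponentially on some strictly convex quadratic program, and no extrapolation rule attains $O(1/k^2)$ in $k$ iterations.

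**Keywords:** Accelerated block coordinate descent, symmetric Gauss-Seidel, update order, worst-case complexity.

**AMS subject classifications.** 90C25, 90C20, 90C60, 65F10.

## 1 Introduction

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_q$ be a product of $q\ge2$ finite dimensional real Euclidean spaces, and let $N\subseteq\{1,\dots,q\}$. Consider the problem

$$
(\mathbf P)\qquad \min_{x\in\mathcal X}\ F(x):=f(x)+\sum_{i\in N}\theta_i(x_i).
$$

Here each $\theta_i$ is closed, proper and convex, and $f$ is a convex quadratic function whose Hessian $Q$ has a positive definite block diagonal part $D$. We assume that a minimizer $x^*$ exists and write $F^*=F(x^*)$. For a method started at $x^0$, the *relative error* of a point $x$ is $(F(x)-F^*)/\|x^0-x^*\|_D^2$.

The dual of least squares semidefinite programming (LSSDP) has this form with $q=4$ and $N=\{1,2\}$. For $N=\{1,2\}$ and any $q$, the ABCD method of Sun, Toh and Yang [16] minimizes $F$ over one block at a time, in the order

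$$
w_{\rm sGS}=(1,\ q,q-1,\dots,3,\ 2,\ 3,\dots,q-1,q), \tag{1}
$$

and then extrapolates. They proved an $O(1/k^2)$ bound and reported large gains over plain block coordinate descent. This raises the question of whether (1) is the right cycle. Which other cycles can be accelerated, and which is the fastest once every block minimization is counted?

The known $O(1/k^2)$ results of this type concern (1) or two blocks. Li, Sun and Toh [11] showed that an sGS sweep with one nonsmooth block is a proximal step. Two nonsmooth blocks were treated by Chambolle and Pock [3] and by Cui, Sun and Toh [4], who noted that their proof has no easy extension to three. Bertrand and Massias [2] studied Anderson extrapolation of cyclic and symmetric sweeps. Kamri et al. [10] gave numerical evidence that accelerated randomized coordinate descent loses its rate when run cyclically.

The dependence on $q$ has been studied mainly without extrapolation. If $Q\succeq\sigma D$, the cyclic order may need of the order of $q^3/\sigma$ updates to halve the error, as Sun and Ye [15] proved. Xiao, Xiao and Sun [19] showed that the symmetric order is no better. The usual remedies are to randomize [5] or to shorten the steps [14]. To our knowledge, no fixed order of exact minimizations was known to improve the exponent.

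In this paper we answer both parts of the question, the second up to a logarithmic factor. Call a cycle *admissible* if it equals its reversal up to rotation and visits each block of $N$ once per least period. We show that the ABCD method converges on all instances of $(\mathbf P)$ exactly when its cycle is admissible. The cycle (1) is a shortest admissible cycle, but symmetrizing on several scales does much better:

| order of the blocks | worst-case relative error after $n\gg q^2$ block minimizations |
|---|---|
| sGS cycle | $\Theta(q^4/n^2)$ |
| nested cycle | $O(q^3\log^2q/n^2)$ |
| any prescribed order | $\Omega(q^3/n^2)$ |

The accelerated proximal gradient (APG) method [1] also attains $q^3/n^2$, by damping every block step with the factor $1/\Lambda$, where $\Lambda:=\lambda_{\max}(D^{-1}Q)\in[1,q]$. A nested cycle needs no step size. One version of it has, on every instance, a guarantee within a factor $q^{o(1)}$ of both the APG guarantee and that of [16].

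Our divergence proof is related to the study of matrix words with real spectrum, where products of two palindromes also appear; see Hillar and Johnson [8] and Garbe and Wei [6]. A non-real eigenvalue is not enough here, since Nesterov's scheme tolerates a region of them [9]. We need eigenvalues that approach $1$ at an angle to the real axis, and we need them for nonlinear sweeps. Rotating orbits were used against the heavy-ball method in [7].

Section 2 collects the tools. Section 3 analyzes admissible cycles, and Section 4 constructs the nested cycles and proves the lower bounds. Section 5 treats inadmissible cycles, and Section 6 concludes.

**Notation.** For $H\succeq0$ we write $\|x\|_H^2=\langle x,Hx\rangle$, and $H^\dagger$ is the pseudoinverse. The orthogonal projection onto the blocks in a set $J$ is $E_J$. A *word* is a finite sequence of block indices, and $\bar v$ is the reversal of the word $v$. The map $B_i$ replaces block $i$ by the minimizer of $f+\theta_i$ over that block, where $\theta_i=0$ for $i\notin N$. Block minimization is invariant under blockwise changes of variables, so in Sections 2.2, 3 and 4.1 we take $D=I$.

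## 2 Preliminaries

### 2.1 Cycles

A *cycle* is a word $w=(w_1,\dots,w_L)$ containing every block, extended periodically to $t\in\mathbb Z$. Since $B_i^2=B_i$, we require $w_t\ne w_{t+1}$ for all $t$. The *sweep* of $w$ is $T=B_{w_L}\circ\cdots\circ B_{w_1}$, and $\ell$ denotes the least period of $w$.

The cycle is *reversible* if there is an integer $c$ with $w_{c-t}=w_t$ for all $t$. It is *admissible* if it is reversible and each $i\in N$ occurs once in $(w_1,\dots,w_\ell)$.

Let $w$ be reversible. Then $c$ is even, since otherwise two neighbouring letters would agree. The same holds for $c+\ell$, so $\ell$ is even. Thus $w$ is symmetric about every point of $c/2+(\ell/2)\mathbb Z$, and we call these points *centres*. A period that starts at a centre reads

$$
(a,\ u,\ b,\ \bar u) \tag{2}
$$

for some letters $a,b$ and some word $u$. If $w$ is admissible, no letter of $u$ lies in $N$, so $N\subseteq\{a,b\}$. Moreover $L\ge2q-2$, with equality only for (1), up to rotation and relabelling.

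### 2.2 Sweeps on a quadratic function

Let $v=(v_1,\dots,v_n)$ be a word and let $g\in\mathcal X$. Starting from $x=0$, minimize $\frac12\langle x,Qx\rangle+\langle g,x\rangle$ over the blocks $v_1,\dots,v_n$ in turn. The increments $d_1,\dots,d_n$ are linear in $g$. Define

$$
M_vg:=-\sum_t d_t,\qquad e_v(g):=\sum_t\|d_t\|^2,\qquad G_v:=M_v+M_v^*-M_v^*QM_v .
$$

The operator $G_v$ is the usual symmetrization of the sweep. Part (iv) below is the firm nonexpansiveness of a symmetric product of projections.

**Proposition 2.1.** *Let $J$ be the set of letters of $v$.*

*(i) The sweep decreases the quadratic by $\frac12e_v(g)=\frac12\langle g,G_vg\rangle$. Moreover $M_{v\bar v}=G_v$ and $e_{vv'}(g)=e_v(g)+e_{v'}(g-QM_vg)$.*

*(ii) $G_v=E_JG_vE_J\succeq E_J/(n|J|)$.*

*(iii) $e_v(Qx)\le\|x\|_Q^2$ for all $x$.*

*(iv) If $\pi=v\bar v$, or if $\pi$ is a single letter, then $\|M_\pi g\|_Q^2\le e_\pi(g)$.*

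*Proof.* (i) Step $t$ decreases the quadratic by $\frac12\|d_t\|^2$. At the final point $-M_vg$, the value is $-\frac12\langle g,G_vg\rangle$ and the gradient is $g-QM_vg$. This gives the statements on $e$, and also

$$
M_{vv'}=M_v+M_{v'}-M_{v'}QM_v .
$$

Since $M_{(i)}=E_i$, induction gives $M_{\bar v}=M_v^*$. Hence $M_{v\bar v}=G_v$.

(ii) The increments depend only on $E_Jg$. If $v_t=i$, then $E_ig=-d_t-\sum_{s<t}E_iQd_s$. Every block of $Q$ has norm at most $1$, so $\|E_ig\|^2\le n\,e_v(g)$. Sum over $i\in J$.

(iii) For $g=Qx$, the minimum of the quadratic is $-\frac12\|x\|_Q^2$.

(iv) By (iii), $\|G_v^{1/2}Q^{1/2}\|\le1$, so $G_vQG_v\preceq G_v$. By (i),

$$
e_\pi(g)=2\langle g,G_vg\rangle-\|G_vg\|_Q^2\ge\|G_vg\|_Q^2=\|M_\pi g\|_Q^2 .
$$

A single letter $i$ acts in the same way as $(i,i)$. ∎

### 2.3 A scalar recurrence

**Proposition 2.2.** *Let $s\in\mathbb C\setminus\{1\}$ satisfy $|1-s|<1$, and put $\lambda=1/(1-s^2)$. Let $\beta_k\ge0$ with $\beta_k\to1$. If*

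$$
\sigma_{-1}=\sigma_0=1,\qquad \sigma_{k+1}=\lambda\big(\sigma_k+\beta_k(\sigma_k-\sigma_{k-1})\big),
$$

*then $\liminf_k|\sigma_k|^{1/k}>1$.*

*Proof.* Put $d_k=\sigma_k-\sigma_{k-1}$, $U_k=s\sigma_k+d_k$ and $V_k=s\sigma_k-d_k$. Then

$$
U_{k+1}=\frac{s\sigma_k+\beta_kd_k}{1-s},\qquad V_{k+1}=\frac{s\sigma_k-\beta_kd_k}{1+s}.
$$

Let $\kappa=|1-s|/|1+s|<1$. Suppose that $\sigma_k\neq0$ and $|V_k|\le|U_k|$, as is true for $k=0$. The second condition says that $\operatorname{Re}(\overline{s\sigma_k}\,d_k)\ge0$. Therefore

$$
|V_{k+1}|\le\kappa|U_{k+1}|,\qquad |1-s|\,|U_{k+1}|\ge\max\big\{|s\sigma_k|,\ \min(\beta_k,1)|U_k|\big\}.
$$

Also $2|s\sigma_{k+1}|=|U_{k+1}+V_{k+1}|\ge(1-\kappa)|U_{k+1}|>0$. By induction these inequalities hold for all $k$, and they give $\liminf|\sigma_k|^{1/k}\ge1/|1-s|$. ∎

## 3 The ABCD method with an admissible cycle

> **Algorithm 1.** Choose a cycle $w$ with sweep $T$. Set $y^1=x^0$ and $t_1=1$. For $k=1,2,\dots$:
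>
> **Step 1.** Compute $x^k=T(y^k)$.
>
> **Step 2.** Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, $\beta_k=(t_k-1)/t_{k+1}$ and $y^{k+1}=x^k+\beta_k(x^k-x^{k-1})$.

The next theorem extends the analysis of [11, 16]. Blocks outside $N$ may be repeated, and the extrapolation may take place anywhere in the cycle.

**Theorem 3.1.** *Let $w$ be admissible. For every instance of $(\mathbf P)$ there is an operator $H_w$ with $0\preceq H_w\preceq C_wD$, where $C_w$ depends only on $w$, such that*

$$
F(Ty)\le F(z)+\tfrac12\|z-y\|_{H_w}^2-\tfrac12\|z-Ty\|_{H_w}^2\qquad\forall\,y,z\in\mathcal X. \tag{3}
$$

*Consequently, Algorithm 1 satisfies*

$$
F(x^k)-F^*\le\frac{2\|x^0-x^*\|_{H_w}^2}{(k+1)^2}. \tag{4}
$$

*If $L=\ell$ and $w=(a,u,b,\bar u)$ with $a\in N$, one can take $H_w=G_{(u,b)}^\dagger$.*

*Proof.* Let $t_0\in[1,\ell/2]$ be the first positive centre, and let (2) be the period that starts there. For $y\in\mathcal X$ define

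$$
v=(u,b),\quad \hat y=B_ay\quad\text{if }a\in N,\qquad\qquad v=(a,u,b),\quad \hat y=y\quad\text{if }a\notin N .
$$

Let $J$ be the set of letters of $v$, and let $H=G_v^\dagger$. Run the block minimizations of $v\bar v$ from $\hat y$. Let $\bar x$ be the point reached after $v$, and let $Sy$ be the final point.

Put $\gamma=-E_b\nabla f(\bar x)$, so that $\gamma_b\in\partial\theta_b(\bar x_b)$. Either $b\notin N$ and $\gamma=0$, or $b$ occurs only at the end of $v$. In both cases the run coincides with the run for the quadratic $f+\langle\gamma,\cdot\rangle$. With $g=E_J\nabla f(\hat y)+\gamma$, Proposition 2.1(i) gives

$$
Sy=\hat y-G_vg,\qquad f(\hat y)+\langle\gamma,\hat y-\bar x\rangle=f(\bar x)+\tfrac12\langle g,G_vg\rangle .
$$

Add the subgradient inequalities for $f$ at $\hat y$ and for $\theta_b$ at $\bar x_b$. If $a\in N$, add also the one for $\theta_a$ at $\hat y_a=\bar x_a$, with subgradient $-\nabla_af(\hat y)$. The result is

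$$
\begin{aligned}
F(z)&\ge F(\bar x)+\tfrac12\langle g,G_vg\rangle+\langle g,z-\hat y\rangle\\
&=F(\bar x)+\tfrac12\|z-Sy\|_H^2-\tfrac12\|z-y\|_H^2 ,
\end{aligned}\tag{5}
$$

where the equality uses $HG_vg=g$ and $H(\hat y-y)=0$.

Let $A$ be the composition of the first $t_0-1$ steps of $T$ if $a\in N$, and of the first $t_0$ steps otherwise. These steps avoid $N$, so $A$ is affine. Its linear part $A_0$ satisfies $\|A_0\|\le(1+q)^L$. With $m=L/\ell$ we have $A\circ T=S^m\circ A$.

Apply (5) at the points $Ay,SAy,\dots,S^{m-1}Ay$, with $Az$ in place of $z$. The $m$ corresponding points $\bar x$ all occur during the computation of $Ty$, so each satisfies $F(\bar x)\ge F(Ty)$. Also $F(Az)\le F(z)$. Summing gives (3) with $H_w=A_0^*HA_0/m$. The bound on $H_w$ follows from Proposition 2.1(ii). In the last case of the theorem, $A=I$ and $m=1$.

The passage to (4) is that of [1]. Take $y=y^k$ and $z=(1-t_k^{-1})x^{k-1}+t_k^{-1}x^*$ in (3). By convexity and $t_k^2-t_k=t_{k-1}^2$, the quantity

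$$
t_k^2\big(F(x^k)-F^*\big)+\tfrac12\|t_kx^k-(t_k-1)x^{k-1}-x^*\|_{H_w}^2
$$

is nonincreasing. At $k=1$ it is at most $\frac12\|x^0-x^*\|_{H_w}^2$. Finally, $t_k\ge(k+1)/2$. ∎

*Remark 1.* (a) For the cycle (1), $H_w$ is the operator $H_{\rm sGS}=(D+U)D^{-1}(D+U^*)$ of [11, 16], acting on blocks $2,\dots,q$. Here $U$ is the strictly upper block triangular part of $Q$ on these blocks. Proposition 2.1(ii) gives $H_{\rm sGS}\preceq q^2D$.

(b) Suppose that $Q\succeq\sigma D$ and $H_w\preceq\kappa D$. Taking $z=y+\frac{\sigma}{\sigma+\kappa}(x^*-y)$ in (3) and using strong convexity, we see that one sweep multiplies $F-F^*$ by at most $\kappa/(\sigma+\kappa)$.

## 4 Nested symmetric Gauss-Seidel cycles

In this section $q\ge3$ and $N=\{1,2\}$. The functions $\theta_1$ and $\theta_2$ may be zero.

### 4.1 Construction and iteration complexity

In a one-way sweep, many small increments can add up to a large displacement. The later blocks may then see almost none of the initial gradient, although the objective has hardly decreased. By Proposition 2.1(iv), the displacement of a palindrome is controlled by its decrease, whatever its length. We therefore build the sweep from palindromes on every scale.

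Fix integers $1=s_0,s_1,\dots,s_h$, each dividing the next, with $s_h\ge q$. A *palindrome of level $0$* is a single letter. To form a *palindrome of level $j$* on a set of at most $s_j$ blocks, split the set into $b\le s_j/s_{j-1}$ groups of size at most $s_{j-1}$. Let $\pi_1,\dots,\pi_b$ be palindromes of level $j-1$ on these groups, and put

$$
\pi=\pi_1\pi_2\cdots\pi_b\ \pi_b\cdots\pi_2\pi_1 .
$$

Each letter occurs $2^j$ times. For example, $3443\ 5665\ 5665\ 3443$ has level $2$. Define

$$
K_j:=1+\sum_{i=1}^j\frac{s_i}{s_{i-1}}\sqrt{\min\{\Lambda,s_{i-1}\}} .
$$

**Proposition 4.1.** *If $\pi$ is a palindrome of level $j$ on the set $J$, then $\|E_Jg\|^2\le K_j^2\,e_\pi(g)$ for all $g$.*

*Proof.* For $j=0$ equality holds. Let $j\ge1$, let $J_1,\dots,J_b$ be the groups, and consider the first half of $\pi$. Let $\Delta_r$ be the point reached just before $\pi_r$. Put $g_r=g+Q\Delta_r$ and $\eta_r=e_{\pi_r}(g_r)$, so that $\sum_r\eta_r\le e_\pi(g)$. By Proposition 2.1(iv),

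$$
\|\Delta_r\|_Q\le\sum_{r'<r}\sqrt{\eta_{r'}}\le\sqrt{b\,e_\pi(g)} .
$$

Let $\Lambda'=\min\{\Lambda,s_{j-1}\}$. Since $\|E_{J_r}QE_{J_r}\|\le\Lambda'$, we have

$$
\|E_{J_r}Q\Delta_r\|^2\le\Lambda'\|\Delta_r\|_Q^2\le\Lambda'b\,e_\pi(g).
$$

By induction, $\|E_{J_r}g_r\|^2\le K_{j-1}^2\eta_r$. Hence

$$
\|E_Jg\|\le\Big(\sum_r\|E_{J_r}g_r\|^2\Big)^{1/2}+\Big(\sum_r\|E_{J_r}Q\Delta_r\|^2\Big)^{1/2}\le\big(K_{j-1}+b\sqrt{\Lambda'}\big)\sqrt{e_\pi(g)} .\qquad∎
$$

Let $\pi$ be a palindrome of level $h$ on $\{3,\dots,q\}$. The *nested cycle* is

$$
w=(1,\ \pi,\ q,\dots,3,\ 2,\ 3,\dots,q,\ \pi), \tag{6}
$$

with immediate repetitions deleted. It is admissible, and its length satisfies $L\le2(2^h+1)q$.

**Theorem 4.2.** *For the cycle (6), inequalities (3) and (4) hold with*

$$
H_w\preceq2H_{\rm sGS}\qquad\text{and}\qquad H_w\preceq(K_h^2+4\Lambda)D .
$$

*Each of the following is achieved, on all instances, by a choice of sizes that depends only on $q$:*

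*(i) $L\le(4\lceil\log_2q\rceil+2)q$ and $H_w\preceq132\,qD$. The relative error after $n=kL$ block minimizations is then $O(q^3\log^2q/n^2)$.*

*(ii) $L\le q^{1+o(1)}$ and $H_w\preceq q^{o(1)}\Lambda D$.*

*Proof.* Let $v_0=(q,\dots,3,2)$ and $v=\pi v_0$, so that $H_{\rm sGS}=G_{v_0}^\dagger$ and $H_w=G_v^\dagger$. Put $\Delta=-M_\pi g$. Since $\sqrt{e_{v_0}}$ is a seminorm, Proposition 2.1 gives

$$
\sqrt{e_{v_0}(g)}\le\sqrt{e_{v_0}(g+Q\Delta)}+\|\Delta\|_Q\le\sqrt{e_{v_0}(g+Q\Delta)}+\sqrt{e_\pi(g)}\le\sqrt{2e_v(g)} .
$$

Thus $G_{v_0}\preceq2G_v$. These two operators have the same range, so $H_w\preceq2H_{\rm sGS}$.

In the sweep $v_0$, let $d$ be the last increment and $d'$ the sum of the others. The increments lie in distinct blocks, so $\|d\|^2+\|d'\|^2=e_{v_0}(g)$. Also $E_2g=-d-E_2Qd'$ and $\|E_2Qd'\|\le\|d'\|_Q\le\sqrt\Lambda\|d'\|$. Therefore

$$
\|E_2g\|^2\le(1+\Lambda)e_{v_0}(g)\le4\Lambda\,e_v(g).
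$$

Together with Proposition 4.1 and $e_\pi\le e_v$, this gives $E_{\{2,\dots,q\}}\preceq(K_h^2+4\Lambda)G_v$. The second bound follows.

(i) Let $p=\lceil\log_2q\rceil$ and $a_i=2^i+i-1$. Let $h$ be the least index with $a_h\ge p$, and set $s_{h-i}=2^{p-a_i}$ for $0\le i<h$. Then $2^{h-1}\le a_{h-1}+1\le p$, which gives the bound on $L$. Since $a_{i+1}-2a_i=2-i$ and $s_0\ge2^{p-a_h}$,

$$
K_h\le1+\sum_{i=0}^{h-1}\frac{s_{h-i}}{\sqrt{s_{h-i-1}}}\le1+2^{p/2}\sum_{i\ge0}2^{1-i/2}\le8\cdot2^{p/2}.
$$

Hence $K_h^2+4\Lambda\le128q+4q$.

(ii) Take $h=\lceil\sqrt{\log_2q}\,\rceil$ and $s_j=2^{jh}$. Then $K_h\le(1+h2^h)\sqrt\Lambda$, and $h2^h=q^{o(1)}$. ∎

*Remark 2.* (a) A bounded number of visits per block already improves the exponent. With $h=2$ and $s_1\approx q^{2/3}$, we get $L\le10q$ and $H_w\preceq O(q^{4/3})D$.

(b) Suppose that $Q\succeq\sigma D$. By Remark 1(b), the cycle in (i), run without extrapolation, halves the error every $O(q^2\log q/\sigma)$ block minimizations. The cyclic and symmetric orders may need of the order of $q^3/\sigma$ [15, 19].

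### 4.2 Lower bounds

Part (i) below uses the matrix of [15, 19]. Part (ii) combines Nesterov's chain quadratic [12] with the division into rounds used by Woodworth and Srebro [18].

**Theorem 4.3.** *(i) Let $k\ge q$ and $p=\lfloor(q-1)/2\rfloor$. On some unconstrained quadratic instance, the iterate $x^k$ of Algorithm 1 with the cycle (1) has relative error at least $p^2/(384k^2)$.*

*(ii) Let $n\ge q$ and $p=\lfloor q/2\rfloor$, and fix any sequence of $n$ blocks. Suppose that a method performs these block minimizations in order, starting from $x^0=0$, and may form arbitrary linear combinations of computed points at any time. On some unconstrained quadratic instance, its output has relative error at least $p^3/(128n^2)$.*

*Proof.* (i) Take scalar blocks, decouple block $1$, and start that block at its optimal value. On the other blocks let

$$
f(x)=\tfrac12\langle x,Qx\rangle,\qquad Q=\epsilon I+(1-\epsilon)\mathbf 1\mathbf 1^T,\qquad \epsilon=\frac{p^2}{48k^2}.
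$$

The sweep is $I-H^{-1}Q$ with $H=(I+U)(I+U^*)$. Let $z$ have its first $p$ entries equal to $1$, its next $p$ entries equal to $-1$, and any remaining entry equal to $0$. Then $\|z\|_Q^2=2p\epsilon$ and $\|z\|_H^2\ge\sum_{j\le p}(j/2)^2\ge p^3/12$. So the least eigenvalue $\nu$ of $H^{-1}Q$ is at most $1/(2k^2)$.

Let $x^0$ be a corresponding eigenvector. Then $x^j=\sigma_jx^0$ with $\sigma_0=1$, $\sigma_1=1-\nu$ and

$$
\sigma_j-\sigma_{j+1}=\nu\sigma_j+(1-\nu)\beta_j(\sigma_{j-1}-\sigma_j).
$$

By induction, $0\le\sigma_{j-1}-\sigma_j\le j\nu$ and $\sigma_j\ge1-j^2\nu\ge\frac12$ for $j\le k$. Hence $F(x^k)-F^*\ge\epsilon\|x^0\|^2/8$.

(ii) Split the sequence into $R=\lceil n/p\rceil\le2n/p$ consecutive rounds of at most $p$ steps. For $j\le R$, choose a set $S_j$ of $p$ blocks not visited in round $j$. For $R<j\le2R$, let $S_j$ be any set of $p$ blocks. Give block $i$ a scalar variable $x_{ij}$ whenever $i\in S_j$, and put

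$$
\zeta_j=\sum_{i\in S_j}x_{ij},\qquad \zeta_0=1,\qquad\zeta_{2R+1}=0,\qquad F(x)=\frac12\sum_{j=0}^{2R}(\zeta_j-\zeta_{j+1})^2 .
$$

An empty block receives one decoupled variable with cost $\frac12x_i^2$. Then $0\prec D\preceq4I$. The minimum $F^*=1/(4R+2)$ is attained at $x^*_{ij}=(1-\frac{j}{2R+1})/p$, and $\|x^*\|_D^2\le8R/p$.

We claim that every point computed up to the end of round $j$ has $x_{ij'}=0$ for all $j'\ge j$. By induction this holds at the start of the round. A block visited in round $j$ has no variable with second index $j$. Its subproblem therefore splits into the indices below $j$ and those above $j$, and the second part has solution zero. Linear combinations also preserve the claim.

The output thus has $\zeta_R=0$, so $F\ge1/(2R)$ and $F-F^*\ge1/(4R)$. Its relative error is at least $p/(32R^2)$. ∎

## 5 Inadmissible cycles

Throughout this section $w$ is inadmissible, so $\ell\ge3$. We shall construct a plane on which the sweep acts as multiplication by a complex number.

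### 5.1 A ring coloured by the cycle

Index the coordinates of $\mathbb C^\ell$ by $j\in\mathbb Z/\ell\mathbb Z$, with unit vectors $\mathbf e_j$. Regard this space as a real Euclidean space, and put coordinate $j$ in block $w_j$. For $\alpha\in\mathbb C$ define

$$
(Rx)_j=x_j-\alpha x_{j-1}-(1-\alpha)x_{j+1},\qquad\Pi_t=E_{w_t},\qquad P_t=I-\Pi_tR,\qquad P=P_\ell\cdots P_1 .
$$

Neighbouring coordinates lie in different blocks, so $\Pi_tR\Pi_t=\Pi_t$. Also $P_t\mathbf 1=\mathbf 1$.

Call $\alpha$ *regular* if $1$ is an algebraically simple eigenvalue of $P$. In that case let $\rho$ be the row vector with $\rho P=\rho$ and $\rho\mathbf 1=1$, and put $\rho(t)=\rho P_\ell\cdots P_{t+1}$. For any vectors $\phi(1),\dots,\phi(\ell)$, the system

$$
h(t)=P_th(t-1)+\Pi_t\phi(t)\quad(1\le t\le\ell),\qquad h(\ell)=h(0)+\mu\mathbf 1,\qquad h_0(0)=0 \tag{7}
$$

then has a unique solution $(h,\mu)$, and

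$$
\mu=\sum_{t=1}^\ell\rho(t)\Pi_t\phi(t). \tag{8}
$$

Let $(h^0,\mu_0)$ be the solution for $\phi\equiv\mathbf 1$. The entries of $\rho(t)$, $h^0(t)$ and $\mu_0$ are rational functions of $\alpha$ with real coefficients.

Let $1=p_1<\dots<p_n\le\ell$ be the positions of the block $w_1$ in one period, and let $p_{n+1}=\ell+1$. Define the row vectors

$$
\omega_r=(\mathbf e_{p_r+1}-\mathbf e_{p_r-1})^T,\qquad\chi_r=\sum_{p_r\le t<p_{r+1}}\rho(t)\Pi_t .
$$

Let $\Omega$ be the complex span of the $\omega_r$. Every $\omega\in\Omega$ satisfies $\omega\mathbf 1=0$ and $\omega\Pi_1=0$.

**Proposition 5.1.** *There is a regular $\alpha$ for which $R$ is Hermitian positive semidefinite with kernel $\mathbb C\mathbf 1$, and the following hold.*

*(i) If $w$ is not reversible, then $\mu_0\notin\mathbb R$.*

*(ii) If $n\ge2$, then $\chi_1\omega_1^*\ne0$, and the map $(\omega,c)\mapsto(\omega h^0(p_r)+c)_{r\le n}$ from $\Omega\times\mathbb C$ to $\mathbb C^n$ is onto.*

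*Proof.* For $\alpha=\frac12+\mathrm i\tau$ with $\tau$ real, $R$ is a Hermitian circulant. Its eigenvalues are $1-\cos\varphi-2\tau\sin\varphi$ for $\varphi\in(2\pi/\ell)\mathbb Z$, so it has the required properties when $|\tau|$ is small. We show that each remaining condition excludes only finitely many $\tau$.

First let $\alpha=1$. Then $P_t$ copies entry $j$ from entry $j-1$ if $w_j=w_t$, and leaves it unchanged otherwise. Trace an entry backwards in time, extending $P_t$ periodically. Its offset $j-t$ stays fixed in the first case and increases by one in the second. Offset $0$ modulo $\ell$ persists forever. No other offset persists for $\ell$ consecutive steps, because $\ell$ is the least period. Hence $P^\ell=\mathbf 1\mathbf e_0^T$, and $\alpha=1$ is regular.

Regularity is the nonvanishing of a polynomial in $\alpha$, so it fails at only finitely many points. At $\alpha=1$, substitution gives

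$$
\rho(t)=\mathbf e_t^T,\qquad\mu_0=\ell,\qquad h_j^0(t)=\max\{t'\le t:\ t'\equiv j \bmod\ell\}.
$$

(i) By (8), $\mu_0=\rho\,\nu$, where $\nu=\sum_tP_\ell\cdots P_{t+1}\Pi_t\mathbf 1$ is polynomial in $\alpha$. At $\alpha=0$ entries are copied from $j+1$, and $\nu_j$ counts the steps at which entry $j$ moves when it is traced back through one period. If $\nu_j=\ell$, then $w_{j+s}=w_{\ell-s}$ for $0\le s<\ell$, and $w$ is reversible. So $\nu_j\le\ell-1$ for all $j$.

For regular $\alpha\in(0,1)$, the matrix $P$ is stochastic and $\rho$ is a probability vector. Hence

$$
\limsup_{\alpha\downarrow0}\mu_0(\alpha)\le\ell-1<\mu_0(1).
$$

The rational function $\mu_0(\alpha)-\mu_0(1-\alpha)$ is therefore not identically zero. On the line $\operatorname{Re}\alpha=\frac12$ it equals $2\mathrm i\operatorname{Im}\mu_0$.

(ii) At $\alpha=1$ we have $\chi_1\omega_1^*=1$. Also $\omega_rh^0(p_{r'})$ equals $2-\ell$ if $r'=r$, and $2$ otherwise. So both assertions hold at $\alpha=1$. Each follows from the nonvanishing of a rational function, and thus fails for only finitely many $\alpha$. ∎

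### 5.2 An invariant plane

**Proposition 5.2.** *There are constants $\epsilon_0,c_0>0$ and a smooth function $\zeta:[0,\epsilon_0]\to\mathbb C$, with $\zeta(0)=0$ and $\zeta'(0)\notin\mathbb R$, that have the following property. For each $\epsilon\in(0,\epsilon_0]$ there are an instance $F_\epsilon$ on a complex vector space, with $x^*=0$ and $F^*=0$, and a vector $z_\epsilon$ with $\|z_\epsilon\|_D=1$, such that*

$$
T(\sigma z_\epsilon)=(1-\zeta(\epsilon))\,\sigma z_\epsilon,\qquad F_\epsilon(\sigma z_\epsilon)\ge c_0\,\epsilon|\sigma|^2\qquad\forall\,\sigma\in\mathbb C .
$$

*Proof.* We construct a smooth function $\mu(\epsilon)$ with $\mu(0)\notin\mathbb R$, and vectors $z(t)$ for $t\in\mathbb Z$, such that

$$
B_{w_t}(\sigma z(t-1))=\sigma z(t)\quad\forall\,\sigma\in\mathbb C,\qquad z(t+\ell)=(1-\epsilon\mu(\epsilon))\,z(t). \tag{9}
$$

Then $1-\zeta=(1-\epsilon\mu)^{L/\ell}$. The existence of such a sequence is unaffected by rotating $w$.

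**Case 1: $w$ is not reversible.** Take $\alpha$ from Proposition 5.1, and let $F_\epsilon(x)=\frac12\langle x,(R+\epsilon I)x\rangle$. A block step is characterized by $x(t)=P_tx(t-1)-\epsilon\Pi_tx(t)$. For $z(t)=\mathbf 1-\epsilon h(t)$, $0\le t\le\ell$, the conditions (9) become

$$
h(t)=P_th(t-1)+\Pi_t(\mathbf 1-\epsilon h(t)),\qquad h(\ell)=h(0)+\mu(\mathbf 1-\epsilon h(0)).
$$

Add the normalization $h_0(0)=0$. At $\epsilon=0$ this is the nonsingular system (7). The implicit function theorem gives a smooth solution with $\mu(0)=\mu_0\notin\mathbb R$.

**Case 2: a block of $N$ occurs $n\ge2$ times per period.** Rotate $w$ so that this block is $w_1$, and take $\alpha$ from Proposition 5.1. We add to this block a variable $\xi\in\mathbb C^2$ that responds differently at different visits. Let

$$
\vartheta(\xi)=\tfrac12\|\operatorname{Re}\xi\|_1^2+\tfrac12\|\operatorname{Im}\xi\|_1^2 .
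$$

The optimality conditions for the real and imaginary parts show that, for all $a\in\mathbb C$ and all real $\Gamma\ge2$,

$$
\operatorname{prox}_\vartheta(a,0)=(a/2,0),\qquad\operatorname{prox}_\vartheta(a,\Gamma a)=(0,\Gamma a/2). \tag{10}
$$

For $\delta>0$, a vector $c\in\mathbb C^2$ and a matrix $W$ with two rows in $\Omega$, put $C=W-\epsilon\,c\,\mathbf e_2^T$ and

$$
F_\epsilon(x,\xi)=\tfrac12\langle x,(R+\epsilon I)x\rangle-\delta\langle\xi,Cx\rangle+\tfrac\delta2\|\xi\|^2+\delta\,\vartheta(\xi). \tag{11}
$$

Since $C\Pi_1=0$, a block step is characterized by

$$
x(t)=P_tx(t-1)+\Pi_t\big(\delta C^*\xi(t)-\epsilon x(t)\big),\qquad
\xi(t)=\begin{cases}\operatorname{prox}_\vartheta(Cx(t)),&w_t=w_1,\\ \xi(t-1),&\text{otherwise.}\end{cases}
$$

We now prescribe the inputs and outputs of the proximal map. By Proposition 5.1(ii), we can choose $c_1\in\mathbb C$ so that the numbers $a_r=\omega_1h^0(p_r)+c_1$ satisfy $a_1\chi_1\omega_1^*=\mathrm i$. We can also choose $(\omega',c')\in\Omega\times\mathbb C$ so that $\omega'h^0(p_r)+c'$ equals $0$ for $r=1$ and $a_r$ for $r\ge2$. Let $W^0$ have rows $\omega_1$ and $\Gamma\omega'$, let $c^0=(c_1,\Gamma c')$, and put

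$$
u^1=(a_1,0),\quad\xi^1=(a_1/2,0),\qquad u^r=(a_r,\Gamma a_r),\quad\xi^r=(0,\Gamma a_r/2)\quad(r\ge2).
$$

Then $W^0h^0(p_r)+c^0=u^r$. By (10), $\operatorname{prox}_\vartheta(\sigma u^r)=\sigma\xi^r$ for all $\sigma\in\mathbb C$. Moreover,

$$
\mu_1:=\sum_r\chi_r(W^0)^*\xi^r=\frac{\mathrm i}2+\frac{\Gamma^2}2\sum_{r\ge2}a_r\chi_r(\omega')^* .
$$

This cannot be real for both $\Gamma=2$ and $\Gamma=3$. Fix $\Gamma\in\{2,3\}$ with $\mu_1\notin\mathbb R$.

Substitute $x(t)=\mathbf 1-\epsilon h(t)$ for $0\le t\le\ell$, and $\xi(t)=-\epsilon\xi^r$ for $p_r\le t<p_{r+1}$. The value $\xi(0)$ is overwritten in step $1$. Hence $z=(x,\xi)$ extends to a solution of (9) provided that

$$
\begin{aligned}
&h(t)=P_th(t-1)+\Pi_t\big(\mathbf 1-\epsilon h(t)+\delta C^*\xi^r\big)\qquad(p_r\le t<p_{r+1}),\\
&h(\ell)=h(0)+\mu(\mathbf 1-\epsilon h(0)),\qquad h_0(0)=0,\\
&Wh(p_r)+\big(1-\epsilon h_2(p_r)\big)c=u^r\qquad(1\le r\le n).
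\end{aligned}
$$

At $\epsilon=\delta=0$ this real polynomial system has the solution $(h,\mu,W,c)=(h^0,\mu_0,W^0,c^0)$. There the first two lines are the nonsingular system (7) and do not involve $(W,c)$. The derivative of the third line with respect to $(W,c)$ is onto, by Proposition 5.1(ii). The implicit function theorem gives a smooth family of solutions for small $(\epsilon,\delta)$. By (8), its value of $\mu$ at $\epsilon=0$ is

$$
\mu_0+\delta\mu_1+O(\delta^2),
$$

which is non-real for all small $\delta>0$.

It remains to check convexity. Since $W\mathbf 1=0$ and $\ker R=\mathbb C\mathbf 1$, we have $\|Cx\|^2\le K\langle x,(R+\epsilon I)x\rangle$, with $K$ independent of the small parameters. Fix a small $\delta\le1/(8K)$. Then

$$
\delta|\langle\xi,Cx\rangle|\le\tfrac\delta8\|\xi\|^2+\tfrac14\langle x,(R+\epsilon I)x\rangle, \tag{12}
$$

so the quadratic part of (11) is positive definite.

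In both cases $F_\epsilon\ge\frac\epsilon4\|x\|^2$. Over one period, $x(t)=\mathbf 1+O(\epsilon)$ and, in Case 2, $\xi(t)=O(\epsilon)$. Normalizing the vector $z(t)$ at which the original cycle starts gives $z_\epsilon$. ∎

### 5.3 Divergence and loss of acceleration

**Theorem 5.3.** *Let $w$ be inadmissible.*

*(i) There are an instance and a starting point for which Algorithm 1 satisfies $\liminf_k(F(x^k)-F^*)^{1/k}>1$. The same holds with any coefficients $\beta_k\ge0$ that tend to $1$. The instance is a strictly convex quadratic program whose only constraints are at most eight sign constraints in one block of $N$.*

*(ii) There are constants $c>0$ and $\gamma<2$ with the following property. For every $k\ge1$ there are an instance and a starting point such that, whenever $x^j=T(y^j)$ with $y^j\in\operatorname{aff}\{x^0,\dots,x^{j-1}\}$ for $j\le k$, every point of $\operatorname{aff}\{x^0,\dots,x^k\}$ has relative error at least $ck^{-\gamma}$.*

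*Proof.* (i) Start at $z_\epsilon$. Then $x^k=\sigma_kz_\epsilon$, where $\sigma_k$ obeys the recurrence of Proposition 2.2 with $\lambda=1-\zeta(\epsilon)$. We may take $s=\sqrt\epsilon\,(s_0+o(1))$, where $s_0^2=-\zeta'(0)$ and $\operatorname{Re}s_0>0$. So $|1-s|<1$ for small $\epsilon$, and the objective grows exponentially.

To turn (11) into a quadratic program, write each of the four real coordinates $\eta$ of $\xi$ as $\eta^+-\eta^-$ with $\eta^\pm\ge0$. Replace $\eta^2$ in $\|\xi\|^2$ by $(\eta^+)^2+(\eta^-)^2$, and $|\eta|$ in $\vartheta$ by $\eta^++\eta^-$. The new objective is strictly convex by (12). On the feasible set it is at least the old one, with equality exactly when all $\eta^+\eta^-$ vanish. The linear map $(\eta^+,\eta^-)\mapsto\eta^+-\eta^-$ therefore carries the new iterates to the old ones.

(ii) Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$. Put $\varphi_\epsilon(p)=\epsilon|p(1-\zeta(\epsilon))|^2$. We first show that, for some $c_1>0$ and $\gamma<2$,

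$$
\sup_\epsilon\varphi_\epsilon(p)>c_1k^{-\gamma}\qquad\forall\,p\in\mathcal P_k . \tag{13}
$$

This is a Markov inequality at a corner, of the kind introduced by Szegő [17].

Shrink $\epsilon_0$ so that $|\zeta(\epsilon)|$ is strictly increasing and $\phi\le|\arg\zeta(\epsilon)|\le\pi-\phi$ for some $\phi>0$. Let $\Sigma$ be the union of the curve $\zeta$ and its conjugate, and let $r=|\zeta(\epsilon_0)|$. Then $\Sigma$ cuts the disc $|z|\le r$ into two parts, on which $|\arg(\pm z)|\le\pi-\phi$, respectively. Choose $\gamma<2$ with $(\pi-\phi)/\gamma<\pi/2$. On the corresponding part, $\operatorname{Re}(\pm z)^{1/\gamma}$ is at least a fixed positive multiple of $|z|^{1/\gamma}$.

Let $\psi(z)=z\,p(1-z)^2$, $d=2k+1$ and $M=\max_\Sigma|\psi|$. Lagrange interpolation at points of $\Sigma$ with moduli $jr/d$, $0\le j\le d$, gives $|\psi|\le M(4d)^d/d!\le M(4e)^d$ on the disc. Apply the maximum principle on each part to $\psi(z)\exp(-C_1d(\pm z)^{1/\gamma})$, with $C_1$ a large constant. This gives

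$$
|\psi(z)|\le M\exp\big(C_1d|z|^{1/\gamma}\big).
$$

Cauchy's estimate on $|z|=rd^{-\gamma}$ now yields $1=|\psi'(0)|\le C_2Md^\gamma$. Since $p$ is real and $\zeta(\epsilon)=O(\epsilon)$, (13) follows.

By (13), the closed convex sets $\{p\in\mathcal P_k:\varphi_\epsilon(p)\le c_1k^{-\gamma}\}$ have empty intersection. Any $k+1$ of them have compact intersection. So finitely many, with parameters $\epsilon_1,\dots,\epsilon_m$, already have empty intersection. Finite convex functions that are nowhere simultaneously negative have a nonnegative convex combination [13, Theorem 21.1]. Hence there are weights $\tau_i\ge0$ with sum $1$ such that $\sum_i\tau_i\varphi_{\epsilon_i}\ge c_1k^{-\gamma}$ on $\mathcal P_k$.

Take the blockwise direct sum of the instances $F_{\epsilon_i}$, and start at $x^0=(\sqrt{\tau_i}\,z_{\epsilon_i})_i$, which has $\|x^0\|_D=1$. By induction, every point in the statement has the form $\big(p(1-\zeta(\epsilon_i))\sqrt{\tau_i}\,z_{\epsilon_i}\big)_i$ with $p\in\mathcal P_k$. Its objective value is at least $c_0c_1k^{-\gamma}$. ∎

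*Remark 3.* (a) The coefficients in (ii) may be chosen adaptively, so the bound covers restarts and Anderson extrapolation.

(b) If $|N|\ge3$, every cycle is inadmissible. No change of order removes the restriction to two nonsmooth blocks in [16].

(c) For the blocks $(Z,v),S,y_E,y_I$ of the LSSDP dual in [16], the admissible cycles are the rotations of powers of $((Z,v),u,S,\bar u)$, where $u$ alternates between $y_E$ and $y_I$ and contains both. The linear systems may thus be revisited, but the cheap update of $(Z,v)$ may occur only once per period.

## 6 Conclusions

We have determined the cycles with which the ABCD method converges on every instance of $(\mathbf P)$. They are exactly the cycles for which some extrapolation rule attains $O(1/k^2)$. The sGS cycle is the shortest of them. Nested cycles reduce its worst-case error from order $q^4/n^2$ to $O(q^3\log^2q/n^2)$, which is within a factor $O(\log^2q)$ of the lower bound for every prescribed order.

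We do not know whether this logarithmic factor is necessary. The gain is a worst-case statement for large $q$, and we have not tested it numerically. All block subproblems were assumed to be solved exactly. Finally, the counterexamples of Section 5 belong to the class $(\mathbf P)$; we have not shown that they are duals of LSSDP problems.

## References

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[2] Q. Bertrand and M. Massias, *Anderson acceleration of coordinate descent*, AISTATS, 2021; arXiv:2011.10065.

[3] A. Chambolle and T. Pock, *A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions*, SMAI J. Comput. Math., 1 (2015), pp. 29–54.

[4] Y. Cui, D. F. Sun and K.-C. Toh, *Computing the best approximation over the intersection of a polyhedral set and the doubly nonnegative cone*, SIAM J. Optim., 29 (2019); arXiv:1803.06566.

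[5] O. Fercoq and P. Richtárik, *Accelerated, parallel, and proximal coordinate descent*, SIAM J. Optim., 25 (2015), pp. 1997–2023.

[6] F. Garbe and F. Wei, *A characterization for spectral and trace positivity of matrix words*, arXiv:2605.02314, 2026.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program., 2025; arXiv:2307.11291.

[8] C. J. Hillar and C. R. Johnson, *Eigenvalues of words in two positive definite letters*, SIAM J. Matrix Anal. Appl., 23 (2002), pp. 916–928.

[9] T. Hong and I. Yavneh, *On adapting Nesterov's scheme to accelerate iterative methods for linear problems*, Numer. Linear Algebra Appl., 29 (2022).

[10] Y. Kamri, F. Glineur, J. M. Hendrickx and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, arXiv:2507.16675, 2025.

[11] X. Li, D. F. Sun and K.-C. Toh, *A block symmetric Gauss-Seidel decomposition theorem for convex composite quadratic programming and its applications*, Math. Program., 175 (2019), pp. 395–418.

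[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] R. Sun and M. Hong, *Improved iteration complexity bounds of cyclic block coordinate descent for convex problems*, NeurIPS, 2015; arXiv:1512.04680.

[15] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[16] D. F. Sun, K.-C. Toh and L. Yang, *An efficient inexact ABCD method for least squares semidefinite programming*, SIAM J. Optim., 26 (2016), pp. 1072–1100; arXiv:1505.04278.

[17] G. Szegő, *Über einen Satz von A. Markoff*, Math. Z., 23 (1925), pp. 45–61.

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

[19] P. Xiao, Z. Xiao and R. Sun, *Understanding limitation of two symmetrized orders by worst-case complexity*, arXiv:1910.04366, 2019.
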